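# The Rate of Generalized Conjugate-Gradient Acceleration of the Peaceman-Rachford Method in the Noncommutative Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $H$ and $V$ be symmetric positive definite with eigenvalues in $[1,\kappa]$. If they commute, conjugate-gradient acceleration lowers the cost of the one-parameter Peaceman-Rachford method from order $\kappa^{1/2}$ to order $\kappa^{1/4}$ iterations per digit. We show that if they are only spectrally equivalent, with ratio $\Lambda$, to a commuting pair, then the worst-case cost of untruncated generalized conjugate-gradient acceleration has the exact order $\kappa^{\pi/(4\pi-4\varphi)}$, where $\sin\varphi=(\Lambda-1)/(\Lambda+1)$. For uniformly elliptic five-point Dirichlet problems with piecewise Hölder coefficients on any simply connected mesh region, the cost is nevertheless $O(h^{-1/2})$, as in the commutative case. On a union of disjoint squares, an arbitrarily small but rapidly varying change of the coefficients can destroy this order. In all these cases, a procedure with fixed storage which performs the sweeps in both orders recovers the commutative order up to a logarithm.

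## 1. INTRODUCTION

We consider the linear system

$$Au=b,\qquad A=H+V, \tag{1.1}$$

where $H$ and $V$ are real symmetric positive definite (SPD) matrices, scaled so that their eigenvalues lie in $[1,\kappa]$. The method of Peaceman and Rachford [13], with a single parameter $\rho>0$, is

$$u^{(n+1)}=u^{(n)}+Q^{-1}(b-Au^{(n)}),\qquad Q=\frac1{2\rho}(H+\rho I)(V+\rho I). \tag{1.2}$$

With $\rho=\kappa^{1/2}$ it needs $O(\kappa^{1/2})$ iterations per digit. If $HV=VH$, then $Q$ is SPD, and conjugate-gradient (CG) acceleration reduces this number to $O(\kappa^{1/4})$. For an elliptic difference equation with mesh size $h$ the two figures are $O(h^{-1})$ and $O(h^{-1/2})$. Commutativity, however, essentially requires a separable equation on a rectangle [3, 4].

Young and Jea [19] proposed their generalized CG procedures for the noncommutative case. They expected that a problem close to a symmetrizable one would be solved almost as quickly [19, Secs. 8 and 9]. We ask how much of the gain from $\kappa^{1/2}$ to $\kappa^{1/4}$ actually survives as $\kappa$ grows.

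The classical noncommutative results, such as those of Pearcy [14] and Widlund [17], concern unaccelerated iterations with several parameters. The closest work we know is that of Zhang and White [20] on minimal-residual acceleration of the related method of multipliers. They observed the order $\kappa^{1/4}$ in experiments, and proved it under assumptions on the eigenvectors and complex eigenvalues of the iteration matrix. They also showed that in their general setting $\kappa^{1/2}$ cannot be improved. We know of no earlier bound of smaller order than $h^{-1}$ for the acceleration of (1.2) on general regions.

After preparations in Secs. 2 and 3, we treat in Secs. 4 and 5 the pairs which are spectrally equivalent, with ratio $\Lambda$, to a commuting pair. For this class the idealized procedure of [19] needs, in the worst case, a number of iterations per digit of exact order

$$\kappa^{\pi/(4\pi-4\varphi)},\qquad \sin\varphi=\frac{\Lambda-1}{\Lambda+1}. \tag{1.3}$$

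No other choice of $\rho$ and no other polynomial acceleration does better. The exponent is $1/4$ for $\Lambda=1$ and $3/10$ for $\Lambda=3$, and it tends to $1/2$ as $\Lambda\to\infty$. Thus acceleration always gains a power of $\kappa$, but for no $\Lambda>1$ is the full gain assured. The passage from angles to exponents is classical potential theory [8]; see also [5]. What is new in (1.3) is the determination of the angle.

In Sec. 6 we prove that the full gain is retained by five-point equations with piecewise Hölder coefficients of any fixed contrast. The admissible regions include all simply connected ones, and no smoothness of the boundary is needed. In Sec. 7 we show, on a union of squares, that the hypothesis on the coefficients cannot be omitted. In Sec. 8 we show how the loss can be avoided by also using the sweeps in the opposite order.

Exact arithmetic is assumed throughout. The lower bounds apply to all procedures of [19], truncated or not. The upper bounds of Secs. 4 and 6 apply to the idealized procedures, with or without suitable restarts. We prove no upper bounds for the truncated ones.

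## 2. THE ACCELERATED METHOD

Let $\Pi_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$. We write $W(\cdot)$ for the numerical range, and $\|x\|_K=(Kx,x)^{1/2}$ for SPD $K$. Put

$$M=\rho(H+\rho I)^{-1}A(V+\rho I)^{-1},\qquad s^{(n)}=(V+\rho I)Q^{-1}(b-Au^{(n)}). \tag{2.1}$$

Since $2M=(V+\rho I)Q^{-1}A(V+\rho I)^{-1}$, every polynomial acceleration of (1.2) gives $s^{(n)}=p(M)s^{(0)}$. Here $p\in\Pi_n$ may depend on all the data.

We shall use the parallel sum [1]

$$B=(H^{-1}+V^{-1})^{-1}=VA^{-1}H,\qquad \|g\|_B^2=\min_{g_1+g_2=g}\big(\|g_1\|_H^2+\|g_2\|_V^2\big). \tag{2.2}$$

Multiplying out $M^{-1}=\rho^{-1}(V+\rho I)A^{-1}(H+\rho I)$, we get

$$M^{-1}=I+\rho A^{-1}+\rho^{-1}B+(A^{-1}H-HA^{-1}).$$

The last term is skew-symmetric. Hence, for complex vectors $r$,

$$\operatorname{Re}(M^{-1}r,r)=\|r\|^2+\rho\|r\|_{A^{-1}}^2+\rho^{-1}\|r\|_B^2, \tag{2.3}$$

$$|\operatorname{Im}(M^{-1}r,r)|=2\,|\operatorname{Im}(HA^{-1}r,r)|. \tag{2.4}$$

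In the notation of [19] we choose $Y=(V+\rho I)^2$ and the auxiliary matrix $Z=(Q^{-1}A)^TY$. By (2.3), the matrix $YQ^{-1}A=2(V+\rho I)M(V+\rho I)$ is positive real. The idealized generalized CG procedure (IGCG procedure) is therefore well defined, and it minimizes $\|s^{(n)}\|$ over all polynomial accelerations [19, Secs. 2 and 7]. Thus it satisfies

$$\|s^{(n)}\|\le E_n\|s^{(0)}\|,\qquad E_n=\min_{p\in\Pi_n}\|p(M)\|. \tag{2.5}$$

The same bound holds for each cycle if the procedure is restarted every $n$ steps.

Finally, $I-2M=(H+\rho I)^{-1}(\rho I-H)(\rho I-V)(V+\rho I)^{-1}$. For $\rho=\kappa^{1/2}$ the norm of this matrix is at most $(\rho-1)^2/(\rho+1)^2\le1-\kappa^{-1/2}$, so that

$$\|M\|\le1,\qquad \operatorname{Re}W(M)\ge\tfrac12\kappa^{-1/2}. \tag{2.6}$$

## 3. TWO CONVERGENCE CRITERIA

For $0\le\varphi<\pi/2$ let

$$S_\varphi=\{z\ne0:|\arg z|\le\varphi\},\qquad \nu(\varphi)=\frac{\pi}{2\pi-2\varphi}\in[\tfrac12,1).$$

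The inclusions $W(M)\subset S_\varphi$ and $W(M^{-1})\subset S_\varphi$ are equivalent.

**LEMMA 3.1.** *If $\rho=\kappa^{1/2}$ and $W(M)\subset S_\varphi$, then $E_n\le3\exp(-n\kappa^{-\nu/2}/35)$, where $\nu=\nu(\varphi)$.*

*Proof.* By (2.6), $W(M)$ lies in the compact convex set

$$K=\{\zeta\in S_\varphi:|\zeta|\le1,\ \operatorname{Re}\zeta\ge\tfrac12\kappa^{-1/2}\}.$$

For a compact convex $K\supset W(M)$ with $0\notin K$, Beckermann [2] proved that $E_n\le3e^{-ng(0)}$. Here $g$ is the Green function of the exterior of $K$ with pole at infinity.

We have $g\ge\log2$ on $|\zeta|=2$. The maximum principle on $\{|\zeta|<2,\ |\arg\zeta|>\varphi\}$ therefore gives $g(\zeta)\ge(\log2)\operatorname{Re}\big((-\zeta/2)^\nu\big)$. By Harnack's inequality in the disk $|\zeta|<\frac12\kappa^{-1/2}$,

$$g(0)\ge\tfrac13\,g(-\tfrac14\kappa^{-1/2})\ge\frac{\log2}{24}\,\kappa^{-\nu/2}.\qquad\blacksquare$$

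The second criterion shows that the exponent of the symmetrizable case survives if the angle tends to zero at a suitable rate at infinity.

**LEMMA 3.2.** *Let $0<\theta\le1$, and suppose that $W(M^{-1})$ lies in*

$$\mathcal P=\{\sigma+i\tau:1\le\sigma\le\bar\sigma,\ |\tau|\le C_0\sigma^{1-\theta}\}.$$

*Then $E_n\le5\exp(-cn\bar\sigma^{-1/2})$, where $c>0$ depends only on $C_0$ and $\theta$.*

*Proof.* Let $\zeta=1/z$ with $z\in\mathcal P$. Then

$$|\zeta|\ge\frac1{(1+C_0)\bar\sigma},\qquad |\arg\zeta|\le C|\zeta|^\theta,\qquad |1-\zeta|^2\le1-|\zeta|^2. \tag{3.1}$$

Put $t=\arcsin\zeta^{1/2}$. The arcsine is bounded on the unit disk, and near $0$ it is analytic and real on the real axis. Hence $|\operatorname{Im}t|\le C|\zeta|^{1/2+\theta}$. The function $F_j=\sin(3^jt)/(3^j\sin t)$ is a real polynomial in $\zeta$ of degree $(3^j-1)/2$, with $F_j(0)=1$ and

$$|F_j(\zeta)|\le e^{3^j|\operatorname{Im}t|}\min\{1,3^{-j}|\zeta|^{-1/2}\}.$$

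Let $m\ge1$ be the least integer with $3^{m-1}|\zeta|^{1/2}\ge1$. By (3.1), $m\le J$ for an integer $J$, independent of $\zeta$, with $3^J\le C\bar\sigma^{1/2}$. Define

$$p_0=\prod_{j=1}^JF_j^{k_j},\qquad k_j=\lceil3^{J-j-\theta j}\rceil.$$

Then $\sum3^jk_j\le C3^J$. Since $|\zeta|^{1/2}\le3^{2-m}$,

$$\log|p_0(\zeta)|\le C3^{J-m-2\theta m}-k_m\log3\le k_m(C3^{-\theta m}-\log3).$$

This is at most $-\log2$ if $m$ exceeds a constant $m_0$. For $m\le m_0$ we have $\log|p_0(\zeta)|\le C3^J$, while $|1-\zeta|$ is bounded away from $1$ by (3.1). Hence, for a suitable $k\le C3^J$, the polynomial $p=(1-\zeta)^kp_0$ has degree at most $C\bar\sigma^{1/2}$ and satisfies $|p(1/z)|\le\frac12$ on $\mathcal P$.

Crouzeix and Palencia [7] proved that $\|f(X)\|\le(1+\sqrt2)\max_{W(X)}|f|$ for $f$ analytic near $W(X)$. With $X=M^{-1}$ this gives $\|p(M)^l\|\le(1+\sqrt2)2^{-l}$ for all $l$. ∎

## 4. THE ALMOST COMMUTATIVE CASE

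Let $\mathcal C(\Lambda,\kappa)$ be the class of pairs $H,V$, of any order and with eigenvalues in $[1,\kappa]$, for which there are commuting SPD matrices $\hat H,\hat V$ with

$$\hat H\le H\le\Lambda\hat H,\qquad \hat V\le V\le\Lambda\hat V \tag{4.1}$$

as quadratic forms. The matrices $\hat H,\hat V$ are not used by the iteration. In this section and the next, $\varphi$ is given by (1.3) and $\nu=\nu(\varphi)$.

**THEOREM 4.1.** *For every pair in $\mathcal C(\Lambda,\kappa)$ and every $\rho>0$ we have $W(M)\subset S_\varphi$. For $\rho=\kappa^{1/2}$ the IGCG procedure therefore satisfies*

$$\|s^{(n)}\|\le3\exp(-n\kappa^{-\nu/2}/35)\,\|s^{(0)}\|.$$

*Proof.* On pairs of complex vectors use the inner product

$$\langle[x,y],[x',y']\rangle=(Hx,x')+(Vy,y'),$$

and let $\langle\cdot,\cdot\rangle_0$ be formed in the same way from $\hat H,\hat V$. Let $\mathcal D$ be the subspace of pairs $[u,u]$. The matrix $\Theta=(\hat H+\hat V)^{-1}\hat H$ is symmetric, because $\hat H$ and $\hat V$ commute.

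Given $r$, put $G=[r-\Theta r,-\Theta r]$. Then

$$\langle[u,u],G\rangle_0=0,\qquad \langle[u,u],G\rangle=(Hu,r)-(Au,\Theta r).$$

Wielandt's inequality [11, Sec. 7.4] states that if $\langle x,x\rangle_0\le\langle x,x\rangle\le\Lambda\langle x,x\rangle_0$ for all $x$, then $\langle x,y\rangle_0=0$ implies

$$|\langle x,y\rangle|\le\frac{\Lambda-1}{\Lambda+1}\langle x,x\rangle^{1/2}\langle y,y\rangle^{1/2}.$$

Thus, with respect to $\langle\cdot,\cdot\rangle$, the projection of $G$ on $\mathcal D$ has length at most $\sin\varphi$ times that of $G$. Its length is consequently at most $\tan\varphi$ times the distance from $G$ to $\mathcal D$. By (2.2) this distance is $\|r\|_B$. Taking $u=A^{-1}r$, we obtain

$$|(HA^{-1}r,r)-(r,\Theta r)|\le\tan\varphi\,\|r\|_{A^{-1}}\|r\|_B.$$

Since $(r,\Theta r)$ is real, (2.4) and (2.3) give

$$|\operatorname{Im}(M^{-1}r,r)|\le2\tan\varphi\,\|r\|_{A^{-1}}\|r\|_B\le\tan\varphi\,\operatorname{Re}(M^{-1}r,r).$$

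It remains to apply Lemma 3.1. ∎

The theorem covers the five-point equation on a rectangle with arbitrary positive coefficients whose largest and smallest values have ratio $\Lambda$. For $\Lambda=3$, for instance, it gives $O(h^{-3/5})$ iterations per digit. It also covers any pair with $H\le V\le\Lambda H$.

## 5. SHARPNESS OF THE EXPONENT

We first pass from eigenvalues to initial vectors, by a minimax argument familiar from the normal case [10].

**LEMMA 5.1.** *Let $M$ be block diagonal with real blocks, and let $\zeta_k$ be an eigenvalue of the $k$th block. For each $n$ there is a real unit vector $s$ such that*

$$\min_{p\in\Pi_n}\|p(M)s\|\ge2^{-1/2}\min_{p\in\Pi_n}\max_k|p(\zeta_k)|.$$

*Proof.* By the minimax theorem there are weights $\omega_k\ge0$, with sum $1$, such that

$$\min_p\sum_k\omega_k|p(\zeta_k)|^2=\min_p\max_k|p(\zeta_k)|^2.$$

Let $y_k$ be a unit left eigenvector of the $k$th block for $\zeta_k$. Normalizing the longer of its real and imaginary parts gives a real unit vector $s_k$ with $|y_k^*s_k|\ge2^{-1/2}$. Take $s=\bigoplus\omega_k^{1/2}s_k$. ∎

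**THEOREM 5.2.** *There are constants $C$ and $\kappa_0$, depending only on $\Lambda$, such that for all $\kappa\ge\kappa_0$ and $n\ge1$ some pair in $\mathcal C(\Lambda,\kappa)$ has the following property. For every $\rho>0$ there is an initial vector with $s^{(0)}\ne0$ for which every polynomial acceleration of (1.2) satisfies*

$$\|s^{(n)}\|\ge\tfrac13\exp(-Cn\kappa^{-\nu/2})\,\|s^{(0)}\|.$$

*Proof.* Let $a=1/(1-\sin\varphi)$. For $0\le\psi\le\varphi$ and $\lambda,\mu\in[a,\kappa/a]$ consider

$$H=\begin{pmatrix}\lambda&\sqrt{\lambda\mu}\sin\psi\\ \sqrt{\lambda\mu}\sin\psi&\mu\end{pmatrix},\qquad V=\begin{pmatrix}\lambda&-\sqrt{\lambda\mu}\sin\psi\\ -\sqrt{\lambda\mu}\sin\psi&\mu\end{pmatrix}. \tag{5.1}$$

These pairs belong to $\mathcal C(\Lambda,\kappa)$, with $\hat H=\hat V=a^{-1}\operatorname{diag}(\lambda,\mu)$, and so do their direct sums.

The matrix $M^{-1}-I$ is similar to $A^{-1}(\rho I+\rho^{-1}HV)$. For $\psi=0$ it has the eigenvalue $\cosh\log(\rho/\lambda)$. For

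$$\lambda=\rho e^{-x}/\cos\psi,\qquad \mu=\rho e^{x}/\cos\psi,$$

its trace is $2\cos\psi\cosh x$ and its determinant is $\cosh^2x-\sin^2\psi$. Its eigenvalues are then

$$\cosh(x\pm i\psi). \tag{5.2}$$

Fix $\rho$. Let $p$ be a polynomial of degree at most $n$ with $|p|\le1$ at the eigenvalues of $M$ for all the pairs (5.1). We claim that

$$\log|p(0)|\le Cn\kappa^{-\nu/2}. \tag{5.3}$$

Let $x_1\le x_2$ be the two numbers $\log(\rho/a')$ and $\log(\kappa/(\rho a'))$, where $a'=a/\cos\varphi$.

If $x_1<1$, the real eigenvalues $2\rho\lambda/(\rho+\lambda)^2$ of $M$ fill a positive interval whose endpoints have ratio at least $\kappa/C$. The extremal property of the Chebyshev polynomials gives $\log|p(0)|\le Cn\kappa^{-1/2}$, which implies (5.3).

Now let $x_1\ge1$. For $\operatorname{Re}w\ge1$ put

$$f(w)=\log\Big|p\Big(\frac1{1+\cosh w}\Big)\Big|,\qquad m(x)=\max_{\operatorname{Re}w=x}\max\{f(w),0\}.$$

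As a function of $e^{-w}$, $f$ is subharmonic in a disk and equals $\log|p(0)|$ at its center. Hence $m$ is nonincreasing and $\log|p(0)|\le m(x)$. The eigenvalues found above show that $f\le0$ on the segment $[0,x_2]$ and on the rectangle $0\le\operatorname{Re}w\le x_1$, $|\operatorname{Im}w|\le\varphi$. In particular $|p|\le1$ on a fixed real interval, so Bernstein's growth inequality gives $m(1)\le Cn$.

Suppose that $f\le0$ for $1\le x'\le\operatorname{Re}w\le x''$ and $|\operatorname{Im}w|\le\psi$. Consider the adjoining rectangle with $\psi\le\operatorname{Im}w\le2\pi-\psi$. By periodicity, $f\le0$ on both its horizontal sides. By comparison with a half strip, the harmonic measure of a vertical side, seen from distance $t$, is at most $(4/\pi)e^{-\nu(\psi)t}$. If $x''-x'>2$, it follows that

$$m(x'')\le m(x''-2)\le\frac4\pi e^{-\nu(\psi)(x''-x'-2)}m(x')+\tfrac12m(x'').$$

Therefore $m(x'')\le20e^{-\nu(\psi)(x''-x')}m(x')$, and this is trivially true if $x''-x'\le2$.

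Apply this on $[1,x_1]$ with $\psi=\varphi$, and on $[x_1,x_2]$ with $\psi=0$. Since $\nu<1$,

$$m(x_2)\le Cn\,e^{-\nu x_1-(x_2-x_1)/2}\le Cn\,e^{-\nu(x_1+x_2)/2}.$$

As $x_1+x_2=\log(\kappa/a'^2)$, the claim (5.3) follows.

It remains to select finitely many blocks, independently of $\rho$. The matrix $\tilde M=\rho^{-1}(1+\rho)^2M$ extends continuously to $\rho\in[0,\infty]$. Let $p$ range over the polynomials of degree at most $n$ with coefficient vector of unit length. The spectral radius of $p(\tilde M)$ is then a continuous function of $(\rho,p,\lambda,\mu,\psi)$ on a compact set. Its maximum over $(\lambda,\mu,\psi)$ is positive, since infinitely many eigenvalues occur for each $\rho$. By uniform continuity, one finite set of blocks attains at least half of this maximum for all $\rho$ and $p$.

Form the direct sum of these blocks, taking each twice so that both its eigenvalues can be used. Lemma 5.1 and (5.3) give the assertion with the constant $2^{-3/2}>\frac13$. ∎

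## 6. FIVE-POINT EQUATIONS ON GENERAL REGIONS

We turn to the Dirichlet problem for $-(a_1u_x)_x-(a_2u_y)_y=f$. Let $R=h^{-1}$ be an integer, and let the mesh region be a set $\Omega\subset\{1,\dots,R-1\}^2$. Vectors are functions on $\mathbb Z^2$ which vanish outside $\Omega$. Distances on $\mathbb Z^2$ are taken in the maximum norm.

Write $\tau_ku(x)=u(x+k)$, $D_i=\tau_{e_i}-I$, and $\nabla=(D_1,D_2)$. After multiplication by $h^2$, the five-point matrices are given by

$$(Hu,v)=\sum_xa_1D_1u\,D_1v,\qquad (Vu,v)=\sum_xa_2D_2u\,D_2v, \tag{6.1}$$

where $\Lambda^{-1/2}\le a_i(x)\le\Lambda^{1/2}$ on $\mathbb Z^2$. We take $\rho=h$. The eigenvalues of $H$ and $V$ lie in $[\rho\kappa^{-1/2},\rho\kappa^{1/2}]$ with $\kappa=16\Lambda h^{-2}$. A common scaling of $H,V,\rho$ leaves $M$ unchanged, so Sec. 3 applies.

We call $\Omega$ *admissible*, with constant $c_0>0$, if the following holds for all $x\notin\Omega$ and all integers $\ell\ge1$: the points outside $\Omega$ within distance $\ell$ of $x$ occupy at least $c_0\ell$ rows or at least $c_0\ell$ columns.

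We call $\Omega$ simply connected if its complement is connected by steps of length one. Every such region is admissible with $c_0=1$, as one sees by following a path from $x$ to infinity. Holes whose diameters are at least a fixed fraction of $R$ are also permitted, with a smaller $c_0$.

We call the coefficients *regular*, with constants $C_1,\eta>0$, if

$$\sum_{x\in S}|a_i(x+k)-a_i(x)|\le C_1m^2(|k|/m)^\eta \tag{6.2}$$

for every $m\times m$ lattice square $S$ and all $|k|\le m\le R$. This holds, uniformly in $h$, for functions which are uniformly Hölder continuous on each of finitely many pieces separated by Lipschitz curves.

**THEOREM 6.1.** *Let $\Omega$ be admissible and $\rho=h$.*

(a) *There is $\varphi<\pi/2$, depending only on $\Lambda$ and $c_0$, such that $W(M)\subset S_\varphi$.*

(b) *If the coefficients are also regular, then the IGCG procedure satisfies*

$$\|s^{(n)}\|\le5\exp(-cnh^{1/2})\,\|s^{(0)}\|,$$

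*where $c>0$ depends only on $\Lambda,c_0,C_1,\eta$.*

For Laplace's equation, one absolute constant $c$ thus serves for all simply connected regions.

By (2.4) we have to estimate $(Hu,g)$ for real vectors $u$ and $g$. Fix integers $1\le\ell\le L\le R$, and put

$$U=\|\nabla u\|+L\|Au\|,\qquad \Gamma=\|g\|_B+\ell^{-1}\|g\|.$$

Let $d(x)$ be the distance from $x$ to the complement of $\Omega$. In this section $C$ and $c$ depend only on $\Lambda$ and $c_0$, and on $C_1,\eta$ where regularity is assumed.

**LEMMA 6.2.** *If $v_1,v_2$ vanish outside $\Omega$, then for every integer $m\ge1$*

$$\sum_{d\le m}v_1^2\le C\sum_{d\le2m}\big[m^2(D_1v_1)^2+m^2(D_2v_2)^2+(v_1-v_2)^2\big].$$

*Proof.* Tile $\mathbb Z^2$ by $m\times m$ squares. Each tile which meets $\{d\le m\}$ lies in a square $S$ of radius $2m$ centered outside $\Omega$. These squares have bounded overlap and lie in $\{d\le2m\}$. Let $T$ be the sum of the bracket over $S$.

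Suppose that at least $2c_0m$ rows of $S$ meet the complement of $\Omega$. On each such row $v_1$ has a zero. The one-dimensional Poincaré inequality bounds the sum of $v_1^2$ over these rows by $CT$, and the same bound follows for $v_2^2$. These rows contain a fixed fraction of every column of $S$. The Poincaré inequality in the columns therefore gives $\sum_Sv_2^2\le CT$, whence $\sum_Sv_1^2\le CT$. If the complement meets many columns instead, interchange the roles of $v_1$ and $v_2$. ∎

Let $P_i=\ell^{-1}\sum_{j=0}^{\ell-1}\tau_{je_i}$. Then

$$\|P_i\|\le1,\qquad \|v-P_iv\|\le\ell\|D_iv\|,\qquad D_iP_i=\ell^{-1}(\tau_{\ell e_i}-I). \tag{6.3}$$

**LEMMA 6.3.** *There are $G_1,G_2$, vanishing outside $\Omega$, with $g=G_1+G_2$ and $\|D_iG_i\|+\ell^{-1}\|G_i\|\le C\Gamma$ for $i=1,2$.*

*Proof.* Take the minimizing decomposition $g=g_1+g_2$ in (2.2), and let $z_0=P_1P_2g_1$. We use (6.3), writing $g_1=g-g_2$ in the terms which involve the second direction. This gives

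$$\|\nabla z_0\|+\ell^{-1}\|z_0-g_1\|\le C\Gamma.$$

By Lemma 6.2 with $v_1=g_1$ and $v_2=-g_2$, the norm of $g_1$ on $\{d\le\ell\}$ is at most $C\ell\Gamma$. The same then holds for $z_0$. Hence $z=\min\{d/\ell,1\}z_0$, which vanishes outside $\Omega$, also satisfies the displayed bound. Take $G_1=g_1-z$ and $G_2=g_2+z=g-G_1$. ∎

We next show that little energy lies near the boundary. The use of a small power of the distance follows Wannebo's approach to Hardy inequalities [16].

**LEMMA 6.4.** *There is $\gamma>0$, depending only on $\Lambda$ and $c_0$, such that $\sum_{d\le m}|\nabla u|^2\le C(m/L)^{2\gamma}U^2$ for all $m\ge1$.*

*Proof.* For $0<\gamma\le\frac12$ put

$$\omega=(1+\min\{d,L\})^{-2\gamma},\qquad X=\sum\omega|\nabla u|^2,\qquad X'=\sum_{d\le L}\frac{\omega u^2}{(1+d)^2}.$$

Apply Lemma 6.2 with $v_1=v_2=u$ and $m=2^j$. With constants independent of $\gamma$,

$$X'\le C\sum_{j\ge0}2^{-2\gamma j}\sum_{d\le2^{j+1}}|\nabla u|^2\le C\gamma^{-1}X.$$

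We have $|D_i\omega|\le C\gamma\omega/(1+d)$, and $D_i\omega=0$ where $d>L$. Since $D_i(\omega u)=(\tau_{e_i}\omega)D_iu+uD_i\omega$,

$$(Au,\omega u)\ge cX-C\gamma(XX')^{1/2}\ge(c-C\gamma^{1/2})X.$$

Fix $\gamma$ so that the last factor is at least $c/2$. With $\omega_0=(1+L)^{-2\gamma}$, the splitting $\omega=\omega_0+(\omega-\omega_0)$ gives

$$(Au,\omega u)\le C\omega_0\|\nabla u\|^2+(1+L)\|Au\|(\omega_0X')^{1/2}.$$

Thus $X\le C\omega_0U^2$, which implies the assertion. ∎

The following estimate is a lattice counterpart of difference-quotient regularity; compare Savaré [15] for Lipschitz domains.

**LEMMA 6.5.** *If the coefficients are regular, there is $\theta\in(0,1]$, depending only on $\Lambda,c_0,\eta$, such that the fluxes $F_i=a_iD_iu$ satisfy*

$$\|\tau_kF_i-F_i\|\le C(\ell/L)^\theta U\qquad(|k|\le\ell).$$

*Proof.* Let $m=\lceil(\ell L)^{1/2}\rceil$. Both $\ell/m$ and $m/L$ are at most $2(\ell/L)^{1/2}$. We write $\epsilon$ for any quantity bounded by a constant times a fixed positive power of $\ell/L$. We first prove

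$$\|(\tau_ka_i-a_i)\nabla u\|\le\epsilon U\qquad(|k|\le\ell). \tag{6.4}$$

Tile $\mathbb Z^2$ by $m\times m$ squares $S$, and let $S^*$ be the concentric block of $5\times5$ tiles. By Lemma 6.4, the tiles with $S^*\not\subset\Omega$ contribute at most $\epsilon U^2$ to the square of the norm in (6.4).

If $S^*\subset\Omega$, write $u=v+v'$, where $v'$ vanishes outside $S^*$ and $Av=0$ on $S^*$. The Poincaré inequality gives $\|\nabla v'\|^2\le Cm^2\sum_{S^*}(Au)^2$. These terms sum to at most $C(m/L)^2U^2$. For $v$ we use Meyers' inequality [12]: for some $q>2$ depending only on $\Lambda$,

$$\Big(m^{-2}\sum_S|\nabla v|^q\Big)^{2/q}\le Cm^{-2}\sum_{S^*}|\nabla v|^2. \tag{6.5}$$

Its usual proof applies on the lattice. Let $S_1$ be a square of side $r\ge10$ whose enlargement $S_2$ by the factor $3/2$ lies in $S^*$, and let $\bar v$ be the mean of $v$ on $S_2$. Testing with a squared cutoff times $v-\bar v$, and then using the Sobolev-Poincaré inequality, we get

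$$\sum_{S_1}|\nabla v|^2\le Cr^{-2}\sum_{S_2}(v-\bar v)^2\le Cr^{-2}\Big(\sum_{S_2}|\nabla v|\Big)^2.$$

Regard $|\nabla v|$ as a step function on the plane. Its $L^2$ mean on a square is thus bounded by $C$ times its $L^1$ mean on the doubled square, whenever the latter lies in $S^*$. For squares of bounded size this is automatic. Gehring's lemma [9, Chapter V, Proposition 1.1] states that such a reverse Hölder inequality implies an interior bound of the $L^q$ mean by the $L^2$ mean for some $q>2$. This is (6.5).

Hölder's inequality, (6.2), and (6.5) now yield

$$\sum_S(\tau_ka_i-a_i)^2|\nabla v|^2\le C(\ell/m)^{\eta(1-2/q)}\sum_{S^*}|\nabla v|^2.$$

Summation over the tiles proves (6.4).

Next put $y=\tau_ku-u$, so that $\|y\|\le C\ell U$ and $\|\nabla y\|\le2U$. Let $\chi$ be the function of $d$ which is $0$ for $d\le2m$, is $1$ for $d\ge3m$, and is linear in between. Both $\chi y$ and $\tau_{-k}(\chi y)$ vanish outside $\Omega$. Hence

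$$\sum_{i,x}a_iD_iy\,D_i(\chi y)=\big(Au,\tau_{-k}(\chi y)-\chi y\big)-\sum_{i,x}(\tau_ka_i-a_i)(D_i\tau_ku)\,D_i(\chi y).$$

The first term on the right is at most $C(\ell/L)U^2$ in modulus. The second is at most $\epsilon U^2$, by (6.4) with $-k$ in place of $k$. On the left, the terms containing $D_i\chi$ contribute at most $C(\ell/m)U^2$. Therefore

$$\sum_{i,x}\chi(x+e_i)(D_iy)^2\le\epsilon U^2.$$

Where $\chi(x+e_i)<1$, both $d(x)$ and $d(x+k)$ are at most $5m$, and Lemma 6.4 applies. So $\|\nabla y\|\le\epsilon U$. Finally, $\tau_kF_i-F_i=(\tau_ka_i)D_iy+(\tau_ka_i-a_i)D_iu$, and (6.4) completes the proof. ∎

*Proof of Theorem 6.1.* With the decomposition of Lemma 6.3,

$$(Hu,g)=(F_1,D_1G_1)-(F_2,D_2G_2)+(Au,G_2).$$

The last term is at most $C(\ell/L)U\Gamma$ in modulus, and the first two are at most $CU\Gamma$. For regular coefficients, summation by parts, (6.3), and Lemma 6.5 give the better bound

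$$|(F_i,D_iG_i)|\le\|F_i-P_iF_i\|\,\|D_iG_i\|+\|D_iP_iF_i\|\,\|G_i\|\le C(\ell/L)^\theta U\Gamma.$$

Thus

$$|(Hu,g)|\le C(\ell/L)^\theta U\Gamma, \tag{6.6}$$

with $\theta=0$ in case (a) and $\theta>0$ in case (b).

Let $r$ be a complex unit vector and $\sigma=\operatorname{Re}(M^{-1}r,r)$. By (2.3),

$$1\le\sigma\le CR,\qquad \|r\|^2_{A^{-1}}\le\sigma R,\qquad \|r\|_B^2\le\sigma/R.$$

Choose $\ell=\lceil(R/\sigma)^{1/2}\rceil$ and $L=\min\{R,\lceil(\sigma R)^{1/2}\rceil\}$. Let each of $Au$ and $g$ be the real or the imaginary part of $r$. Then $U\le C(\sigma R)^{1/2}$, $\Gamma\le C(\sigma/R)^{1/2}$, and $\ell/L\le C/\sigma$. From (2.4) and (6.6),

$$|\operatorname{Im}(M^{-1}r,r)|\le C\sigma^{1-\theta}.$$

This proves (a). Part (b) follows from Lemma 3.2 with $\bar\sigma=CR$. ∎

## 7. RAPIDLY VARYING COEFFICIENTS

Let $\Omega$ be a union of squares separated by mesh lines. Its complement is connected, so it is admissible with $c_0=1$. For $a_1=a_2=1$ the matrices $H$ and $V$ commute. We show that closeness of the coefficients to $1$ does not preserve the order $h^{-1/2}$.

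**THEOREM 7.1.** *For each $c>0$ there are $\beta>\frac12$ and $\varepsilon_0>0$ with the following property. For all sufficiently small $h$ there are such a union of squares, coefficients with $|a_i-1|\le c$, and an initial vector with $s^{(0)}\neq0$, for which every polynomial acceleration of (1.2) with $\rho=h$ satisfies*

$$\|s^{(n)}\|\ge\varepsilon_0\|s^{(0)}\|\qquad\text{for all }n\le\varepsilon_0h^{-\beta}.$$

Each square will supply one complex eigenvalue of prescribed modulus.

**LEMMA 7.2.** *For every sufficiently small $c>0$ there is $\sigma_0$ such that the following holds whenever $\sigma_0\le\sigma\le R/\sigma_0$. On some square $\{1,\dots,w-1\}^2$ with $w\le5(\sigma R)^{1/2}$, and for some coefficients with $|a_i-1|\le c$, the matrix $M^{-1}$ with $\rho=1/R$ has an eigenvalue $z$ with $|z|=\sigma$ and $c/3\le\arg z<\pi/2$.*

*Proof.* Let $\ell$ be the integer nearest to $\pi(R/\sigma)^{1/2}$, and let $w$ be the multiple of $\ell$ nearest to $\pi(2\sigma R)^{1/2}$. Put $\alpha=\pi/\ell$ and $\xi=\pi/w$. Below, $o(1)$ refers to $\sigma_0\to\infty$, uniformly in the other quantities. For $|t|\le1$ take

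$$a_1(i,j)=1+c(-1)^j\cos\big(\alpha(i+\tfrac12)\big),\qquad a_2=1+ct.$$

The vectors

$$u_m(i,j)=(-1)^{mj}\sin\big((\xi+m\alpha)i\big)\sin(\xi j),\qquad -\ell<m\le\ell,$$

are orthogonal and of equal length, because $w/\ell\ge3$. By the product formula for cosines, their span is invariant under $H$ and $V$. On it,

$$H=D(I+cJ)D,\qquad D=\operatorname{diag}\big(2\sin\tfrac12(\xi+m\alpha)\big),\qquad V=\operatorname{diag}(\mu_m).$$

Here $J$ is symmetric, with entries $\pm\frac12$ in cyclically adjacent positions and zeros elsewhere. The number $\mu_m$ is $4a_2\sin^2(\xi/2)$ for even $m$ and $4a_2\cos^2(\xi/2)$ for odd $m$.

Write $D^2=\operatorname{diag}(\lambda_m)$, and let $\hat A,\hat M$ correspond to the commuting pair $D^2,V$. Then $\hat M^{-1}$ is diagonal, with entries

$$n_m=\frac{(\lambda_m+\rho)(\mu_m+\rho)}{\rho(\lambda_m+\mu_m)}.$$

Our choices give

$$\frac{\sigma}{n_0}=1+\tfrac12ct+o(1),\qquad \frac{\sigma}{n_{\pm1}}=1+o(1).$$

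For large $\sigma_0$ they also give $n_m\ge8\sigma$ for the other odd $m$, and $n_m\le2$ for the other even $m$.

We have $M^{-1}=\rho^{-1}(V+\rho I)[I+A^{-1}(\rho I-V)]$. Since $\|J\|\le1$ and $\|D\hat A^{-1}D\|\le1$, the Neumann series gives

$$A^{-1}-\hat A^{-1}=-\hat A^{-1}D\big(cJ+O(c^2)\big)D\hat A^{-1},$$

with an absolute constant in the remainder. It follows that

$$\hat M^{1/2}(M^{-1}-zI)\hat M^{1/2}=I-z\hat M+X\big(cJ+O(c^2)\big)X', \tag{7.1}$$

where $X$ and $X'$ are real and diagonal, with

$$X_m^2=\frac{\lambda_m(\mu_m+\rho)}{(\lambda_m+\mu_m)(\lambda_m+\rho)}\le1,\qquad X_m'=X_m\frac{\mu_m-\rho}{\mu_m+\rho}.$$

In particular $X_0X_0'=-\frac12+O(c)+o(1)$ and $X_{\pm1}X'_{\pm1}=1+o(1)$.

Set $z=\sigma(1+cx)$ with $|x|\le1$. The diagonal entries of $I-z\hat M$ with $|m|\ge2$ have modulus at least $\frac12$. Eliminating these indices from (7.1) therefore changes the remaining $3\times3$ block only by $O(c^2)$. The determinant of the resulting block, divided by $c^3$, is analytic in $x$ and equals

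$$-x\big(x^2+\tfrac12tx+\tfrac14\big)+O(c)+o(1).$$

Here $c$ is held fixed in the term $o(1)$.

Choose first $c$ small and then $\sigma_0$ large. By Rouché's theorem there is exactly one zero within distance $1/20$ of $\frac14(-t+i\sqrt{4-t^2})$, and it depends continuously on $t$. The corresponding eigenvalue satisfies $c/3\le\arg z<\pi/2$. Its modulus exceeds $\sigma$ for $t=-1$ and is less than $\sigma$ for $t=1$. Some intermediate $t$ gives $|z|=\sigma$. ∎

*Proof of Theorem 7.1.* We may assume that $c$ is small. Let $\psi=c/3$, and fix $\beta$ with $\frac12<\beta<\nu(\psi)$. Apply Lemma 7.2 with

$$\sigma_k=\frac R{\sigma_0}k^{-1/\beta},\qquad 1\le k\le K=\big\lfloor(R/\sigma_0^2)^\beta\big\rfloor.$$

Since $\beta<1$, the squares have total area at most $C_\beta R^2/\sigma_0$. Round their sides up to powers of two, and place them in order of decreasing size in a dyadic square of side between $R/2$ and $R$. They fit if $\sigma_0$ is large enough.

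The matrix $M$ is now block diagonal. Its $k$th block has eigenvalues $\zeta_k,\bar\zeta_k$, where $|\zeta_k|=1/\sigma_k$ and $\psi\le\arg\zeta_k<\pi/2$. Let $l_k$ be the Lagrange polynomial for $\zeta_k$ among these $2K$ nodes, and put

$$F(x)=\log\big(|1-x|\,|1-xe^{2i\psi}|\big).$$

The angle between $\zeta_k$ and $\bar\zeta_j$ is at least $2\psi$. Also $F\le0$ on $[0,1)$, so terms with $j>K$ may be added to the following sum. Hence

$$-\log|l_k(0)|\ge\log(2\sin\psi)+\sum_{j\ge1,\ j\ne k}F\big((k/j)^{1/\beta}\big).$$

The sum, divided by $k$, is a Riemann sum for a piecewise monotone integrable function. As $k\to\infty$ it tends to

$$\beta\int_0^\infty F(x)x^{-\beta-1}dx=\frac{2\pi}{\sin\pi\beta}\cos\big(\beta(\pi-\psi)\big)\cos(\beta\psi)>0.$$

We have used the classical formula

$$\int_0^\infty\log|1-xe^{i\vartheta}|\,x^{-\beta-1}dx=\frac{\pi\cos\big(\beta(\pi-\vartheta)\big)}{\beta\sin\pi\beta},\qquad 0\le\vartheta\le\pi.$$

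Thus $\sum_k|l_k(0)|\le C$, independently of $K$. For $p\in\Pi_{2K-1}$, interpolation gives $1=p(0)\le2C\max_k|p(\zeta_k)|$. Lemma 5.1 completes the proof. ∎

We do not know the exact worst-case exponent for five-point equations on a single square. Theorem 4.1 gives an upper bound for it.

## 8. USE OF BOTH ORDERS OF THE SWEEPS

A product with $M^T=\rho(V+\rho I)^{-1}A(H+\rho I)^{-1}$ costs the same as one with $M$; the two sweeps are merely interchanged. If both products are used to form the iterates, the loss in the exponent disappears. The device is preconditioning by the symmetric part, due to Concus and Golub [6] and Widlund [18]. We apply it to $M$ rather than to $A$.

**THEOREM 8.1.** *Let $\rho=\kappa^{1/2}$, $W(M)\subset S_\varphi$, and $0<\varepsilon\le\frac12$. There is a procedure, storing a fixed number of vectors, which reduces $\|s\|$ by the factor $\varepsilon$ with at most*

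$$C(1+\tan\varphi)\,\kappa^{1/4}\log(\kappa/\varepsilon)$$

*products with $M$ and $M^T$. Here $C$ is an absolute constant.*

*Proof.* With $w=(V+\rho I)u$ and $f=\rho(H+\rho I)^{-1}b$, the system (1.1) becomes $Mw=f$, and $s=2(f-Mw)$. By (2.6), the eigenvalues of $M_S=\frac12(M+M^T)$ lie in $[\frac12\kappa^{-1/2},1]$. Chebyshev iteration supplies a polynomial $q$ of degree $O(\kappa^{1/4})$ with $\frac12\le xq(x)\le\frac32$ on this interval. The SPD matrix $P=q(M_S)$ can be applied by a three-term recurrence.

The symmetric part of $P^{1/2}MP^{1/2}$ has its eigenvalues in $[\frac12,\frac32]$. By the sector condition, its skew-symmetric part has norm at most $\frac32\tan\varphi$. Its condition number is therefore at most $3(1+\tan\varphi)$.

Consequently the basic method $w\mapsto w+PM^TP(f-Mw)$ is symmetrizable, and the extreme eigenvalues of $PM^TPM$ have ratio at most $9(1+\tan\varphi)^2$. Standard CG acceleration reduces $\|f-Mw\|_P$ by any factor $\varepsilon'\le\frac12$ in $O((1+\tan\varphi)\log(1/\varepsilon'))$ steps. The condition number of $P$ is at most $6\kappa^{1/2}$, so it suffices to take $\varepsilon'=\varepsilon(6\kappa^{1/2})^{-1/2}$. ∎

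For the class $\mathcal C(\Lambda,\kappa)$ we have $\tan\varphi=(\Lambda-1)/(2\sqrt\Lambda)$, and Theorem 4.1 shows that the cost is $O(\Lambda^{1/2}\kappa^{1/4}\log(\kappa/\varepsilon))$. For five-point equations on admissible regions, Theorem 6.1(a) shows that it is $O(h^{-1/2}\log(1/(h\varepsilon)))$, with no regularity of the coefficients. In particular this holds for the problems of Theorem 7.1.
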